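# A Short Proof of Adaptive Fast Convergence in Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gronau, Moran and Snir showed that a phylogenetic tree can be reconstructed from noisy distances in quadratic time and linear work space, with no false edges and with only short edges missing. The noise must obey a known non-decreasing bound, and the meaning of "short" depends on that bound and on the depth of the tree. In the Cavender–Farris–Neyman model this yields an adaptive fast converging algorithm.

We give a short, self-contained proof of these guarantees, under the same assumptions, using a different algorithm. Like Daskalakis, Mossel and Roch, we estimate where taxa branch off a short path and read edges from the gaps between the estimates. The simplification is that a distant taxon can copy its estimate from a neighbor in a minimum spanning tree, with no added error. Each gap then gives a split of all the taxa at once. The proof also lowers the coefficient of the depth in the noise condition from 12 to 4.

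## 1 Introduction.

A distance-based method tries to recover an evolutionary tree from estimates of the distances between its leaves, the *taxa*. When these estimates come from finite sequences, long distances are unreliable and very short edges may leave no trace. One therefore asks for a method that relies only on short distances, finds every edge that is long enough, and contracts the edges it cannot certify.

The relevant scale is the *depth* of the tree: roughly, how far one must travel from a vertex in a prescribed direction to reach a taxon. When edge weights are bounded, the depth is at most logarithmic in the number $n$ of taxa, while the diameter can be linear. Gronau, Moran and Snir [4] gave a method of the required kind that works at this scale, does not need to know the depth, and runs in $O(n^2)$ time. Our purpose is to prove their result more simply.

### 1.1 Background and Related Work.

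Reconstruction at the scale of the depth began with Erdős, Steel, Székely and Warnow [3], whose guarantee requires every edge to be long enough to detect. We know of two earlier arguments that remove this requirement.

The algorithm of [4] inserts taxa one at a time. It locates each taxon by a directional oracle built from quartet tournaments, and contracts the region in which the oracle is undecided. The analysis must control this region and the representative taxa stored along the edges. A second version of the algorithm, which works in induced subtrees, is needed to remove a dependence on the diameters of the contracted regions.

The work closest to ours is that of Daskalakis, Mossel and Roch [2]. For every close pair of taxa, they estimate where the taxa of a surrounding ball branch off the path joining the pair. Large gaps between the estimates give splits of the ball. They show that the ball contains a witness for every branch, so that each local split determines a unique edge. They then extend each split to the other taxa by a connectivity argument. Their algorithm runs in polynomial time and also returns a forest when the tree is too deep, but it does not give the quadratic bound of [4]. We take the ball, the position estimates and the gap test from [2]. Our treatment of distant taxa descends from their extension step.

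We borrow three smaller ideas. Taxa are ordered by Prim's algorithm [6], as in [4]. The working radius is derived from the longest edge of a minimum spanning tree, as in the INC method of Zhang, Rao and Warnow [7]. The labelling by nearest taxa in Lemma 4.1 is the surrogate map of Choi, Tan, Anandkumar and Willsky [1].

### 1.2 Our Results.

The following notion is from [4].

**Definition 1.1.** *An algorithm is* adaptive fast converging *if, for every tree $T$ on $n$ taxa and every $\varepsilon>0$, sequences of length $O\big(\varepsilon^{-2}e^{O(depth(T))}\log n\big)$ suffice for it to recover, with high probability, all edges of weight greater than $\varepsilon$.*

Write $\Delta=depth(T)$. Suppose the input distances are $\alpha$-close to the true ones, for a known non-decreasing function $\alpha$ (see Section 2), and put $\alpha^{+2}(r)=\alpha(r)+\alpha(r+\alpha(r))$. The main result of [4] (Theorems 7.10 and 7.11) provides an algorithm that uses $O(n^2)$ time and $O(n)$ work space and returns no false edges. It contracts only edges of weight at most $\varepsilon$ whenever

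$$\alpha^{+2}(12\Delta+4\varepsilon)\le \varepsilon/2, \tag{1}$$

and is consequently adaptive fast converging in the Cavender–Farris–Neyman (CFN) model.

We prove all these guarantees, for a different algorithm, under the condition

$$\alpha\left(4\Delta+\tfrac54\varepsilon\right)\le \varepsilon/4 \tag{2}$$

(Theorems 4.2 and 5.1). Since $2\alpha\le\alpha^{+2}$ and $\alpha$ is non-decreasing, (1) implies (2). So does the hypothesis of Theorem 5.10 of [4], in which $\alpha^{+2}$ is evaluated at $4\Delta+\frac32\varepsilon$ plus a diameter term. One argument thus covers both versions of the result.

The main step is to extend *positions* to all taxa before forming any split (Lemma 3.3). Its proof is one application of the triangle inequality, and it replaces the witnesses, local splits and split extension of [2]. No split is ever revised, so the oracles and insertion invariants of [4] are not needed either. For the running time, we assign each edge of $T$ to one edge of the spanning tree, and arrange that each linear-time round of the search is paid for by a different edge of $T$ (Lemma 3.4).

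Section 2 fixes notation. Section 3 presents the algorithm and shows that it contracts only edges below a threshold computed from the input. Section 4 bounds this threshold, and Section 5 converts the bound into a sequence length. The appendix proves the required estimate for the CFN model. No result of [2] or [4] is assumed.

## 2 Definitions and Notations.

**Trees:** A *phylogenetic tree* $T$ has a leaf set $S$ of $n\ge3$ taxa, positive edge weights $w(e)$, and internal vertices of degree at least three. It therefore has at most $2n-3$ edges. We write $path(a,b)$ for the path in $T$ between two vertices, and $d(a,b)$ for its weight. Deleting an edge splits $S$ into the two *sides* of that edge. As in [4], the depth is

$$\Delta=\max_{(a,b)}\ \min\{d(a,s): s\in S,\ b\in path(a,s)\},$$

where $(a,b)$ ranges over ordered pairs of adjacent vertices. In particular, every edge has weight at most $\Delta$.

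**Contractions:** A *contraction* of $T$ is a leaf-labelled tree obtained by contracting some internal edges. It has no false edges: each of its splits is a split of $T$. It is an *$\varepsilon$-contraction* if all contracted edges have weight at most $\varepsilon$.

**Noise:** The input consists of a symmetric matrix $\hat d:S\times S\to[0,\infty]$ with zero diagonal and a non-decreasing function $\alpha:[0,\infty]\to[0,\infty]$, with the convention $\alpha(\infty)=\infty$. We say that $\hat d$ is *$\alpha$-close* to $d$ if

$$|\hat d(x,y)-d(x,y)|\le\alpha\big(\min\{\hat d(x,y),d(x,y)\}\big)\qquad\text{for all }x,y\in S. \tag{3}$$

Thus, if either distance is at most $r$, the two differ by at most $\alpha(r)$.

**Gaps:** For $f:S\to\mathbb R$ and a nonempty proper subset $C$ of $S$, let

$$gap_f(C)=\min_{s\notin C}f(s)-\max_{s\in C}f(s).$$

**Complexity:** Arithmetic operations, comparisons and evaluations of $\alpha$ have unit cost. As in [4], the input matrix is given and is not counted as work space.

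## 3 The Sweeping Algorithm.

Throughout this section, $\hat d$ is $\alpha$-close to $d$. The two subroutines in step 3 are defined in Sections 3.1 and 3.2, and step 4 is implemented in Section 3.3.

**Procedure** *Reconstruct*$(\hat d,\alpha)$:

1. Run Prim's algorithm on $\hat d$, and name the taxa $1,\dots,n$ in the order in which it reaches them. The resulting spanning tree $M$ joins each $u\ge2$ to a taxon $\pi(u)<u$, with
$$\hat d(u,\pi(u))=\min\{\hat d(x,y):x<u\le y\}. \tag{4}$$
2. Compute
$$m=\max_{u\ge2}\hat d(u,\pi(u)),\qquad L=m+\alpha(m),\qquad R=2L+\alpha(2L),\qquad \tau=\alpha(R).$$
If $\tau=\infty$, return the star on $S$.
3. For $u=n,n-1,\dots,2$, run *Positions*$(u)$ and then *Sweep*$(u)$.
4. Return the tree whose internal edges are given by the sets reported in step 3.

**Lemma 3.1.** *Reconstruct returns a $4\tau$-contraction of $T$, using $O(n^2)$ time and $O(n)$ work space.*

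The rest of this section proves the lemma. Steps 1 and 2 take $O(n^2)$ time and $O(n)$ space, and the star is a contraction of $T$. We may therefore assume $\tau<\infty$, so that $m$, $L$ and $R$ are finite too. By (3),

$$d(x,y)\le L\qquad\text{for every edge }(x,y)\text{ of }M. \tag{5}$$

The *cluster* of an edge of $T$ is its side that does not contain taxon 1. Let $\mathcal C_u$ be the family of clusters whose smallest taxon is $u$. The families $\mathcal C_2,\dots,\mathcal C_n$ partition the clusters, and iteration $u$ is responsible for $\mathcal C_u$.

### 3.1 Positions along a path.

Fix $u\ge2$. Let $v=\pi(u)$ and $P=path(u,v)$, directed from $u$ to $v$. The *foot* of a taxon $s$ is the vertex of $P$ nearest to $s$. The *position* of $s$ is

$$h(s)=\tfrac12\big(d(u,s)-d(v,s)\big)=d(u,foot(s))-\tfrac12d(u,v).$$

**Lemma 3.2.** *Let $C$ be a nonempty subset of $\{u,\dots,n\}$.*

1. *If $gap_h(C)>0$, then $C\in\mathcal C_u$.*
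2. *If $C\in\mathcal C_u$ is the cluster of an edge $e$, then $gap_h(C)\ge w(e)$.*

*Proof.* For an edge of $P$, the side containing $u$ consists of the taxa whose feet precede that edge.

If $gap_h(C)>0$, the feet of $C$ strictly precede all other feet. So $C$ is the side containing $u$ of the edge that follows the last foot of $C$. As $C$ omits $1,\dots,u-1$, it belongs to $\mathcal C_u$.

If $C\in\mathcal C_u$ is the cluster of $e$, then $u\in C$, and $v\notin C$ because $v<u$. So $e$ lies on $P$, after the feet of $C$ and before all other feet. □

We now estimate the position of every taxon, however distant. Call $s$ *near* if $\hat d(u,s)\le R$ and $\hat d(v,s)\le R$. The taxon $u$ is near, since $m\le R$.

**Procedure** *Positions*$(u)$: Traverse $M$ starting from $u$. On first reaching a taxon $s$:

- If $s$ is near, set $\hat h(s)\leftarrow\frac12\big(\hat d(u,s)-\hat d(v,s)\big)$.
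- Otherwise set $\hat h(s)\leftarrow\hat h(s')$, where $s'$ is the neighbor in $M$ from which $s$ was reached.

**Lemma 3.3.** *For every taxon $s$, $|\hat h(s)-h(s)|\le\tau$.*

*Proof.* We use induction along the traversal. If $s$ is near, both distances used are accurate to within $\alpha(R)=\tau$, and the claim follows.

If $s$ is not near, it suffices to show that $h(s)=h(s')$. Suppose that $path(s,s')$ meets $P$. Both paths have weight at most $L$ by (5), so $d(u,s)$ and $d(v,s)$ are at most $2L$. Their estimates are then at most $2L+\alpha(2L)=R$, which makes $s$ near, a contradiction. Hence $path(s,s')$ avoids $P$, and $s$ and $s'$ have the same foot. □

In particular, for every nonempty proper subset $C$ of $S$,

$$|gap_{\hat h}(C)-gap_h(C)|\le2\tau. \tag{6}$$

### 3.2 Sweeping for gaps.

We look for gaps of $\hat h$ wider than $2\tau$. Sorting the positions would find them, at a total cost of $O(n^2\log n)$ over all $u$. Advancing in steps of more than $2\tau$ removes the logarithm.

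**Procedure** *Sweep*$(u)$:

- Set $\sigma\leftarrow\min_{s<u}\hat h(s)$ and $t\leftarrow\min_{s\in S}\hat h(s)$.
- While $t+2\tau<\sigma$, perform the following *round*:
  1. $C\leftarrow\{s\in S:\hat h(s)\le t+2\tau\}$.
  2. If $gap_{\hat h}(C)>2\tau$, report $C$.
  3. $t\leftarrow\min_{s\notin C}\hat h(s)$.

Each set $C$ is nonempty, since $t$ is a value of $\hat h$, and lies in $\{u,\dots,n\}$, since $t+2\tau<\sigma$. The sets grow strictly from round to round, so the procedure terminates.

**Lemma 3.4.** *Sweep$(u)$ has the following properties.*

1. *Every reported set belongs to $\mathcal C_u$.*
2. *Every cluster in $\mathcal C_u$ whose edge has weight greater than $4\tau$ is reported.*
3. *There are at most $|\mathcal C_u|$ rounds.*

*Proof.* (1) A reported set has positive $h$-gap by (6), so Lemma 3.2(1) applies.

(2) Let $A$ be such a cluster, and let $c=\max_{s\in A}\hat h(s)$. Lemma 3.2(2) and (6) give $gap_{\hat h}(A)>2\tau$. That is, $\hat h>c+2\tau$ outside $A$, and in particular $\sigma>c+2\tau$. Initially $t\le c$, and the loop cannot stop while $t\le c$. Consider the last round that starts with $t\le c$. Its set $C$ is contained in $A$, because $t+2\tau\le c+2\tau$. It contains $A$, because the next value of $t$ exceeds $c$. So $C=A$, and $A$ is reported.

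(3) In each round, choose $z$ with $\hat h(z)=t$ and let $K=\{s:h(s)\le h(z)\}$. Then $z\in K\subseteq C$ by Lemma 3.3. Since $gap_h(K)>0$, Lemma 3.2(1) gives $K\in\mathcal C_u$. The taxon chosen in any later round lies outside the present $C$, hence outside $K$. So different rounds give different members of $\mathcal C_u$. □

### 3.3 Assembling the tree and complexity analysis.

*Proof of Lemma 3.1.* By Lemma 3.4, the reported sets are clusters of $T$, and they include the clusters of all edges of weight greater than $4\tau$. Discard those of size $1$ or $n-1$, which belong to external edges. Let $\widehat T$ be obtained from $T$ by contracting the internal edges whose clusters are not reported. Then $\widehat T$ is a $4\tau$-contraction. When rooted at the neighbor of taxon 1, it is the inclusion tree of the retained clusters, the singletons and $S$.

We build this tree as the reports arrive. Two clusters are either disjoint or nested. Of two nested reported clusters the smaller comes first, because $u$ decreases and the sets within a sweep grow. Start with $n$ isolated taxa, and store for each taxon the root of its current component. When a retained cluster $C$ arrives, create a vertex, make it the parent of the roots stored for the taxa of $C$, and store it as their new root. Finally do the same for $S$. This produces $\widehat T$, at a cost of $O(n)$ per set.

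Each call to *Positions*, each initialization of *Sweep*, and each round takes $O(n)$ time. By Lemma 3.4(3), the total number of rounds is at most

$$\sum_{u=2}^n|\mathcal C_u|\le2n-3.$$

The total time is therefore $O(n^2)$. We store only $M$, the current $\hat h$ and $C$, and the growing forest with its root pointers, which takes $O(n)$ space. □

## 4 Bounding the Contraction Threshold.

It remains to bound $\tau$ in terms of the depth. The following statement is Lemma 5.2 of [4]; we give a different proof.

**Lemma 4.1.** *For every nonempty proper subset $A$ of $S$, there are $x\in A$ and $y\in S\setminus A$ with $d(x,y)\le2\Delta$.*

*Proof.* Label each vertex of $T$ by a taxon nearest to it. Each taxon is its own label, so some edge $(a,b)$ has a label $x\in A$ at $a$ and a label $y\notin A$ at $b$. The definition of depth, applied to $(a,b)$, gives $w(a,b)+d(b,y)\le\Delta$. Applied to $(b,a)$, it gives $d(x,a)\le\Delta$. Hence

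$$d(x,y)\le d(x,a)+w(a,b)+d(b,y)\le2\Delta. \tag{7}$$

□

**Theorem 4.2.** *Let $T$ be a phylogenetic tree of depth $\Delta$ on $n$ taxa, let $\alpha$ be non-decreasing, and let $\hat d$ be $\alpha$-close to the metric of $T$. Given only $\hat d$ and $\alpha$, Reconstruct returns a contraction of $T$ in $O(n^2)$ time and $O(n)$ work space. The output is an $\varepsilon$-contraction for every $\varepsilon\ge0$ such that*

$$\alpha\left(4\Delta+\tfrac54\varepsilon\right)\le\varepsilon/4 .$$

*Proof.* Put $\delta=\varepsilon/4$, so that $\alpha\le\delta$ on $[0,4\Delta+5\delta]$. Apply Lemma 4.1 to each set $\{1,\dots,u-1\}$. By (3) and (4), this gives $m\le2\Delta+\delta$. Then, in turn,

$$L\le2\Delta+2\delta,\qquad R\le4\Delta+5\delta,\qquad\tau\le\delta.$$

So $4\tau\le\varepsilon$, and all the claims follow from Lemma 3.1. □

**Remark:** The same proof gives the tree case of [2] (Corollary 1 there) in quadratic time. Let $\Delta_c$ be the maximum, over all edges, of the weight of a shortest path between taxa through that edge. The middle expression in (7) is at most $\Delta_c$, so $\Delta_c$ may replace $2\Delta$ throughout this section. Suppose, as in [2], that the error is below $\tau_0$ whenever the true or estimated distance is below $M_0+\tau_0$. Take $\alpha=\tau_0$ on that range and $\alpha=\infty$ beyond it. The output is then a $4\tau_0$-contraction under their condition $M_0>2\Delta_c+5\tau_0$.

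## 5 Adaptive Fast Convergence.

Suppose that $\hat d$ is computed from sequences of length $k$ generated on $T$ under the CFN model. By Lemma A.1, with probability greater than $1-1/n$ it is $\alpha_k$-close to $d$, where

$$\alpha_k(r)=-\tfrac12\ln\left(1-\eta e^{2r}\right),\qquad\eta=\sqrt{\frac{6\ln n}{k}}, \tag{8}$$

and $\alpha_k(r)=\infty$ when $\eta e^{2r}\ge1$. This is the noise function of [4]. It depends only on $n$ and $k$.

**Theorem 5.1.** *In the CFN model, the following holds with probability greater than $1-1/n$. The output of Reconstruct$(\hat d,\alpha_k)$ is a contraction of $T$, and it is an $\varepsilon$-contraction for every $\varepsilon>0$ such that*

$$k\ \ge\ \frac{24\ln n}{\varepsilon^2}\,e^{16\Delta+6\min\{\varepsilon,\Delta\}}. \tag{9}$$

*In particular, the algorithm is adaptive fast converging in this model.*

*Proof.* Assume that $\hat d$ is $\alpha_k$-close to $d$. By Theorem 4.2 the output is a contraction. If $\varepsilon>\Delta$, every contraction is an $\varepsilon$-contraction. Otherwise, (9) says that $\eta\le\frac\varepsilon2e^{-8\Delta-3\varepsilon}$. For $r=4\Delta+\frac54\varepsilon$ we obtain

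$$\eta e^{2r}\le\tfrac\varepsilon2e^{-\varepsilon/2}\le1-e^{-\varepsilon/2},$$

using $x\le e^x-1$. Hence $\alpha_k(r)\le\varepsilon/4$, and Theorem 4.2 applies. □

Suppose all weights are at most $g$. A rooted subtree in which every internal vertex has at least two children has a leaf within $\log_2n$ edges of its root. So $\Delta\le g(1+\log_2n)$, and for fixed $g$ the length in (9) is $n^{O(g)}/\varepsilon^2$. If all internal edges also have weight at least $f$, taking $\varepsilon=f/2$ recovers $T$ itself. The algorithm is given none of $\Delta$, $\varepsilon$, $f$ and $g$, so it is also *absolute* fast converging.

## 6 Conclusion and Discussion.

The proof uses the spanning tree in two ways. Its edges correspond to short paths in $T$, so positions can be copied to distant taxa without accumulating error. Its order also assigns each edge of $T$ to exactly one sweep, which keeps the total number of rounds linear.

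Gronau, Moran and Snir ask how small the coefficient of the depth can be for a quadratic-time algorithm. Theorem 4.2 shows that 4 suffices, with no dependence on the diameters of contracted regions. We do not claim that 4 is optimal. We have also not treated the forest guarantees of [2], which remain informative when $T$ is too deep for (2) to be useful.

## References

[1] M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. *J Mach Learn Res*, 12:1771–1812, 2011.

[2] C. Daskalakis, E. Mossel, and S. Roch. Phylogenies without branch bounds: Contracting the short, pruning the deep. *SIAM J Discrete Math*, 25(2):872–893, 2011. Numbering follows arXiv:0801.4190.

[3] P. Erdős, M. Steel, L. Székely, and T. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms*, 14:153–184, 1999.

[4] I. Gronau, S. Moran, and S. Snir. Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. *Random Structures Algorithms*, 40(3):350–384, 2012. Numbering follows the manuscript of February 4, 2011.

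[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J Amer Statist Assoc*, 58:13–30, 1963.

[6] R. C. Prim. Shortest connection networks and some generalizations. *Bell System Tech J*, 36:1389–1401, 1957.

[7] Q. Zhang, S. Rao, and T. Warnow. Constrained incremental tree building: New absolute fast converging phylogeny estimation methods with improved scalability and accuracy. *Algorithms Mol Biol*, 14:2, 2019.

## Appendix

## A Distance Estimation in the CFN Model.

In the CFN model, a *site* is generated by giving a root a uniformly random sign and propagating it through $T$. The sign flips across each edge $e$ independently, with probability $\frac12(1-e^{-2w(e)})$. The data are the signs at the taxa in $k$ independent sites.

By independence along the path, the product of the signs at taxa $x$ and $y$ has expectation $e^{-2d(x,y)}$. So the probability $q$ that they disagree satisfies $1-2q=e^{-2d(x,y)}$. If $\hat q$ is the observed fraction of disagreements, the estimate $\hat d(x,y)\in[0,\infty]$ is defined by

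$$e^{-2\hat d(x,y)}=\max\{0,1-2\hat q\}.$$

We use Hoeffding's inequality [5]: the mean $\hat q$ of $k$ independent Bernoulli$(q)$ variables satisfies $\Pr(|\hat q-q|>\lambda)\le2e^{-2k\lambda^2}$ for every $\lambda>0$. The following estimate is Theorem A.4 of [4].

**Lemma A.1.** *With probability greater than $1-1/n$, the matrix $\hat d$ is $\alpha_k$-close to $d$, where $\alpha_k$ is given by (8).*

*Proof.* For each pair of taxa, $\Pr(|\hat q-q|>\eta/2)\le2e^{-k\eta^2/2}=2/n^3$. By the union bound, with probability greater than $1-1/n$ every pair has $|\hat q-q|\le\eta/2$. Assume this, fix a pair with distances $d$ and $\hat d$, and put $r=\min\{d,\hat d\}$. Truncating $1-2\hat q$ at zero cannot move it further from the positive number $1-2q$. Therefore

$$e^{-2r}\left(1-e^{-2|\hat d-d|}\right)=\left|e^{-2\hat d}-e^{-2d}\right|\le\eta .$$

Rearranging gives $|\hat d-d|\le\alpha_k(r)$. □
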